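# Nested Subsample Annealing Exponentially Speeds Up Structure Learning in Well-Specified Binary Cross-Categorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obermeyer, Glidden and Jonas introduced subsample annealing, analyzed it in two toy models, and conjectured that it would help most in structure learning. We prove an exponential speedup for Cross-Categorization, the model family of their experiments, which partitions $D$ features into views and clusters $N$ rows separately in each view. We assume binary features, fixed hyperparameters and data drawn from the model, and we grow the subsample one cell at a time without churn.

If two views have at least two features each, and $D$ is at most a suitable power of $N$, then every full-data sampler that moves one feature at a time needs $\exp(\Omega(N))$ steps from its worst start. If there are $V$ views, each with at least a constant multiple of $V\log D+\log N$ features, then subsample annealing reaches any fixed total variation error in $ND$ moves plus a term independent of $N$. For Pitman–Yor row priors with positive discount, that term is $\exp(\mathrm{poly}(V\log D))$. For Dirichlet process priors, with the views also drawn from the prior, $\exp(O(\log^3 ND))+\exp(D^{o(1)})$ moves suffice. For fixed $D$ the cost is polynomial in $N$.

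## 1 Introduction

Hierarchical Bayesian models often contain a discrete structure that says which variables depend on which. More data make this structure easier to identify. They can also make it harder to find by MCMC, because the barriers between competing structures grow with the sample size.

Subsample annealing [1] responds by running a Gibbs sampler on a growing portion of the data. Its authors proved speedups for a two-urn model and a two-state system, and observed improvements for Cross-Categorization (CrossCat) [2]. They left open when the method helps, and conjectured that the gain is especially large when learning structure.

Their two-state calculation does not decide this for CrossCat. The number of structures is superexponential in $D$, and each structure carries its own latent clusterings. A sampler has to search this space while the subsample is small, and then keep what it has found as the rest of the data arrive.

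We prove that the usual Gibbs moves do both. Our setting is binary CrossCat with fixed hyperparameters and data from the model. Our subsample grows cell by cell and never loses data. The table shows the results at a fixed accuracy, where $d$ is the Pitman–Yor discount of the row prior and $V$ is the true number of views.

| Method | Conditions | Number of moves |
|---|---|---|
| Full data, worst start | two views with at least two features, $D\le N^\theta$, $\theta<1-d$ | at least $e^{cN}$ |
| Annealing | $d>0$, each view has at least $C(V\log D+\log N)$ features | $ND+\exp(\mathrm{poly}(V\log D))$ |
| Annealing | $d=0$, views drawn from the prior | $\exp(O(\log^3ND))+\exp(D^{o(1)})$ |
| Annealing | $D$ fixed | $\mathrm{poly}(N)$ |

For example, with two views of $\lceil\log^2N\rceil$ features each, annealing needs $1+o(1)$ moves per table cell, while the full-data mixing time is exponential in $N$. One prediction of the two-state calculation fails, however. With few features and a uniform schedule, the effort per stage can have to be exponential in a power of the inverse error.

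Section 2 describes the model and algorithm. Section 3 states the results, and the appendices prove them.

## 2 Inference in Cross-Categorization

### 2.1 The Model

The data form a table $x\in\{\pm1\}^{N\times D}$. Fix $\alpha_0>0$, $\alpha>0$ and $0\le d<1$.

The features are partitioned into *views* by $P\sim\mathrm{CRP}(\alpha_0)$, the Chinese restaurant process. Each view $B$ independently draws Pitman–Yor$(\alpha,d)$ weights $(w_k)$ [3] and assigns the rows to clusters independently with these weights. This gives a row partition $z_B$, whose law we write as $\mathrm{PY}$. Feature $j$ has an independent mean $\mu_{jk}\sim\mathrm{Unif}[-1,1]$ in each cluster $k$ of its view. The entries are then independent signs with these means.

A *state* is $\sigma=(P,(z_B)_{B\in P})$. Given any set of revealed cells, its posterior probability is proportional to
$$
\mathrm{CRP}(P)\prod_{B\in P}\mathrm{PY}(z_B)\prod_{j\in B}f_j(z_B),
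\qquad
f_j(z)=\prod_{k\in z}\Big[(n_{jk}+1)\binom{n_{jk}}{n^+_{jk}}\Big]^{-1}.
$$
Here $n_{jk}$ counts the revealed entries of feature $j$ in cluster $k$, and $n_{jk}^+$ counts those equal to $+1$. The posterior given the whole table is $\pi$.

We write $\sigma^*$ and $P^*$ for the state and feature partition that generated the table. A table is *from the prior* if everything is drawn as above. It is *planted at $P^*$* if $P^*$ is fixed and the rest is drawn as above.

Constants $C,c>0$ depend only on $\alpha_0,\alpha,d$ unless stated otherwise, and may change between occurrences. Constants $C_D$ may also depend on $D$. Throughout, $0<\epsilon<1/2$.

### 2.2 Gibbs Sampling

We use two standard moves from [4].

A *row move* picks a view and a row uniformly and resamples that row's cluster from its conditional law.

A *feature move* is Neal's Algorithm 8 with two auxiliary views. It removes a uniform feature $j$ and draws two row partitions from $\mathrm{PY}$. If $j$ was alone in its view, its old row partition replaces one of the two. The feature then joins an existing view $B$ with weight $|B|f_j(z_B)$, or opens a view with an auxiliary partition $z$ with weight $(\alpha_0/2)f_j(z)$.

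Both kernels are averages of data augmentation kernels, so they are reversible and positive semidefinite.

### 2.3 Subsample Annealing Schedules

```
Algorithm  Nested subsample annealing
1. Shuffle the features. Draw P from the prior. Start with no rows.
2. for i in [1, ..., N]:
3.     Seat row i in every view according to the prior.
4.     for j in [1, ..., D]:               (stage t = (i-1)D + j)
5.         Reveal cell (i, j).
6.         Resample the cluster of row i in the view containing j.
7.         Make R_t row moves.
8.         Make T_t feature moves.
```

The moves of stage $t$ target the posterior $\pi_t$ given the first $t$ cells. We measure accuracy by
$$
\mathrm{err}=\mathbb E\,\|\mathrm{Law}(\text{output}\mid x)-\pi\|,
$$
where $\|\cdot\|$ is total variation distance and the expectation is over the table.

A schedule *dwells on $n$ rows* if $T_t\ge\exp(n^4)$ for all $t\le nD$. The relevant number of rows will be
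$$
n_0(V,\epsilon)=\big\lceil(2V\ell/\epsilon)^{C}\big\rceil,
\qquad
\ell=\begin{cases}\log 3D,& d>0,\\ \exp\sqrt{\log 3D},& d=0,\end{cases}
$$
with $C$ sufficiently large in each statement. It does not depend on $N$. We assume that $N$ is at least the number of rows on which the schedule dwells.

## 3 Convergence Analysis

### 3.1 The Barrier at Full Data

Suppose two independent views have been merged. The merged view fits the data by crossing the two clusterings, and pays only for the extra parameters. To undo the merger one feature at a time, a sampler must at some point separate two correlated features. That costs an amount of log-probability linear in $N$.

A *full-data sampler* is any sequence of $\pi$-invariant kernels, each of which changes the view of at most one feature. It may update the row partitions arbitrarily, even by exact resampling.

**Theorem 1.** *Fix $\delta>0$ and $0<\theta<1-d$. There is $c>0$, depending also on $\delta$, such that the following holds for large $N$. Let $D\le N^\theta$, and plant the table at a partition having two views with at least two features each. Then with probability at least $1-\delta$:*

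*(a) Every full-data sampler has a starting state from which its distance to $\pi$ stays at least $1/3$ for $e^{cN}$ steps.*

*(b) Let $D$ be fixed. Suppose the sampler draws $P$ from the prior, takes any row partitions, and first makes $(2N)^{C_D}$ row moves. Then for the next $e^{cN}$ steps its distance to $\pi$ exceeds a positive constant independent of $N$.*

(Proof in Appendix A.) Part (b) allows either the prior or the sequential initialization of rows considered in [1].

### 3.2 Learning Structure on a Small Subsample

Let $K_t$ be the kernel of stage $t$, including line 3 when a new row begins. Put $e_t=\|\pi_{t-1}K_t-\pi_t\|$. Markov kernels contract total variation, so the distance from $\pi_t$ after stage $t$ is at most
$$
e_1+\dots+e_t. \tag{1}
$$

With $n$ rows, CrossCat is a Dirichlet process mixture whose items are the features and whose parameters are partitions of $n$ rows. We connect two independent posterior samples by transferring the features from one to the other in random order, keeping both sets of views open along the way. For data from the model, these paths have low congestion outside an event of small probability. Revealing one cell changes the posterior density by a factor of at most $n+1$, so that event can be neglected.

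**Lemma 2.** *Let the table be from the prior, and let the schedule dwell on $n\ge C\log 2D$ rows. Then $\mathbb Ee_t\le e^{-n}$ for all $t\le nD$.*

(Proof in Appendix B.) Next we show that few rows determine the structure. The following estimates appear only in the analysis.

Let $\hat\gamma^n_{jj'}$ be the empirical covariance of features $j,j'$ in the first $n$ rows. Let $\hat P_n$ consist of the connected components of the graph with edges $|\hat\gamma^n_{jj'}|\ge n^{-1/8}$. Within each component, put rows $i,i'\le n$ together if the average of $x_{ij}x_{i'j}$ over its features exceeds $1/6$. If this relation is not a partition, choose one arbitrarily. Call the resulting state $\hat\sigma_n$.

For $s\ge2$, let $F_n$ be the event that every block of $\hat P_n$ has at least $s$ features and that $|\hat\gamma^n_{jj'}|\le n^{-1/4}$ between different blocks.

**Lemma 3.** *(a) Plant the table at any $P^*$ with at most $V$ views. With probability at least $1-\epsilon$, for all $n\ge n_0(V,\epsilon)$ we have $\hat P_n=P^*$ and $|\hat\gamma^n_{jj'}|\le n^{-1/4}$ between different views.*

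*(b) For a table from the prior and $C\le n\le N$, the probability that $F_n$ holds and $\hat\sigma_n$ differs from $\sigma^*$ on the first $n$ rows is at most*
$$
\delta_n=CD^2\exp(-cn^{1/8})+2DN^2e^{-s/72}.
$$

(Proof in Appendix C.)

### 3.3 Exponential Speedup

**Theorem 4.** *Plant the table at a partition $P^*$ with $V$ views, each having at least*
$$
C\big(V\log 2D+\log(N/\epsilon)\big)
$$
*features. Every schedule that dwells on $n_0(V,\epsilon)$ rows has $\mathrm{err}\le\epsilon$, and outputs the feature partition $P^*$ with probability at least $1-2\epsilon$. In particular,*
$$
ND+\exp\big((2V\ell/\epsilon)^{C}\big)
$$
*moves suffice.*

(Proof in Appendix C.) The theorem places no condition on $R_t$ or on the later values of $T_t$. It covers a uniform schedule as well as one that stops moving features early.

For fixed $V$ and $\epsilon$, the second term is $N^{o(1)}$ whenever $D$ is polylogarithmic in $N$. If $d>0$, this remains true up to $D=\exp((\log N)^c)$. Together with Theorem 1, this gives a reduction from exponential to linear cost.

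A table from the prior usually has some views with very few features. The next result needs no condition on their sizes.

**Theorem 5.** *Let the table be from the prior, and let the schedule dwell on $n_0=n_0(1,\epsilon)$ rows.*

*(a) After row $n_0$, the sampler's feature partition equals $P^*$ with probability at least $1-\epsilon$.*

*(b) Suppose $d=0$. If all later stages have $T_t=0$ and $R_t\ge\exp(C\log^3(ND/\epsilon))$, then $\mathrm{err}\le\epsilon$.*

(Proof in Appendix C.)

### 3.4 Few Features and the Price of Accuracy

When $D$ is fixed, a wrong structure can keep posterior probability of inverse polynomial size. A sampler that continues to move features might then slowly leak into such a structure and freeze there. The next lemma limits this leakage in any Bayesian model, whatever the barriers are.

**Lemma 6.** *Let $S$ be a finite-valued part of the latent state of a Bayesian model. Let data from the model be revealed in stages, with posteriors $\pi_t$. Suppose a sampler has law $\pi_{t_0}$ at stage $t_0$. At each later stage it redraws the rest of the state from $\pi_t(\cdot\mid S)$, and then applies any $\pi_t$-invariant kernel determined by the revealed data. Its law $\nu_t$ satisfies*
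$$
\mathbb E\,\mathrm{KL}(\pi_t\,\|\,\nu_t)\le H(S\mid\text{data at stage }t_0)\qquad\text{for all }t\ge t_0,
$$
*where $H$ denotes conditional Shannon entropy.*

**Theorem 7.** *(a) Fix $D$ and plant the table at any $P^*$. If the schedule dwells on $\lceil(2/\epsilon)^{C_D}\rceil$ rows and $R_t\ge(2N/\epsilon)^{C_D}$ at every stage, then $\mathrm{err}\le\epsilon$.*

*(b) Let $P^*=\{\{1,2\},\{3,4\}\}$. Suppose $R_t\ge(2N)^C$ and $T_t=T$ at every stage, where $T\ge C$ does not depend on $N$. Then*
$$
\liminf_{N\to\infty}\mathrm{err}\ge(\log T)^{-C}.
$$

(Proofs in Appendix D.) For the uniform schedules in (b), the required $T$ therefore lies between $\exp(\epsilon^{-c})$ and $\exp(\epsilon^{-C})$ as $\epsilon\to0$.

In the two-state system of [1], both the barrier and the energy gap grow linearly with the data, which gives a cost polynomial in $1/\epsilon$. Between merged and separate views the barrier is linear, but the gap is only logarithmic.

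## 4 Related Work

The closest work is [1], which supplies the method, the application and the conjecture. We know of no earlier mixing bounds for CrossCat in terms of the size of the table.

Growing datasets also underlie Chopin's sequential particle method [5], the sequential MCMC of Yang and Dunson [6], and the subsampled tempering of van de Meent, Paige and Wood [7]. Mathews and Schmidler [8] and Lee and Santana-Gijzen [9] bound the cost of sequential Monte Carlo on multimodal targets. They assume a decomposition into rapidly mixing modes, and their bounds depend on the smallest mode weight. Our bounds concern a single chain and assume no mixing property.

For Gibbs samplers on a single mixture model, Petrone, Roberts and Rosenthal [10] prove uniform ergodicity. Tosh and Dasgupta [11] give lower bounds, and Ascolani, Manildo and Zanella [12] derive scaling limits.

Our path arguments use Sinclair's multicommodity flow method [13]. Allowing a small exceptional event produces a weak Poincaré inequality in the sense of Röckner and Wang [14]. Huang, Mohanty, Rajaraman and Wu [15] showed how such inequalities yield guarantees for annealing, and Lemma 2 follows that strategy. Our contribution there is the flow and its average congestion bound. Lemma 6 is related to relative entropy arguments for filter stability [16], although our sampler never reweights its distribution on $S$.

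## 5 Discussion

In this setting the conjecture of [1] holds. The structure becomes identifiable while the subsample is still small enough for feature moves to find it, and later stages preserve it.

The result has several limits. We do not analyze churn, real-valued features, hyperparameter learning or misspecified data. For growing $D$, the lower bound concerns the worst starting state. For $d>0$ and views of unrestricted size, we obtain the feature partition but not the full posterior. Our constants are too large to guide a practical schedule.

The dependence on $D$ is at best quasi-polynomial. The estimator $\hat P_n$ runs in polynomial time, so there is no computational obstacle to recovering $P^*$. Whether the general-purpose sampler also does so in time polynomial in $D$ remains open.

## Appendix A. Proof of slow full-data mixing

We first collect five elementary facts. Write $(a)_n$ for the rising factorial.

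**(E1)** For fixed $a>0$, both $(a)_n/n!$ and $(1-d)_{n-1}/n!$ are within a factor $(2n)^C$ of $1$. A partition of $n$ rows with block sizes $n_1,\dots,n_m$ has
$$
\mathrm{PY}(z)=\frac1{(\alpha)_n}\prod_{k=1}^m(\alpha+(k-1)d)(1-d)_{n_k-1},
$$
which is therefore within a factor $(2n)^{Cm}$ of $\prod_kn_k!/n!$.

**(E2)** Consider $\mathrm{CRP}(a)$ on $M$ items. By Ewens's formula, the relabelings of a given partition with at most $m$ blocks have total probability at least $(2M)^{-Cm}$. Also $\mathbb E\,2^{\#\text{blocks}}=(2a)_M/(a)_M$, so the probability of more than $m$ blocks is at most $(2M)^C2^{-m}$.

**(E3)** If $z'$ refines a partition $z$ of $n$ rows and has $m$ blocks, then $f_j(z')\ge(n+1)^{-m}f_j(z)$. Indeed, splitting a block cannot increase the product of the binomial coefficients.

**(E4)** Given the views, weights and means, the rows are i.i.d. Let $\gamma_{jj'}$ be the conditional covariance of two features, which is zero across views. Hoeffding's inequality for the three empirical means in $\hat\gamma^n_{jj'}$ gives
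$$
\Pr(|\hat\gamma^n_{jj'}-\gamma_{jj'}|\ge\lambda)\le6e^{-n\lambda^2/18}.
$$

**(E5)** Suppose an event $F$ and a set of states $A$ are determined by the first $t$ cells. For a table from the prior, $\mathbb E[1_F\pi_t(A)]=\Pr(F,\ \sigma^*\in A)$, with $\sigma^*$ restricted to the seated rows.

**Proof of Theorem 1.** Let features $1,2$ lie in one view of $P^*$ and $3,4$ in another. Let $P'$ be the partition obtained by merging these two views. Let $U$ be the set of states in which all four features share a view. Let $\partial$ be the set of states that separate $1$ from $2$ or $3$ from $4$. Every step between $U$ and $U^c$ has an endpoint in $\partial$.

The planted law is at most the prior law times $1/\mathrm{CRP}(P^*)\le(2D)^{CD}=e^{o(N)}$.

*The set $\partial$ is exponentially small.* The covariances $\gamma_{12}$ and $\gamma_{34}$ are almost surely nonzero, and their law depends only on $\alpha,d$. Choose $\lambda>0$ so that both exceed $2\lambda$ in absolute value with probability at least $1-\delta/2$. Let $F$ be the event that both empirical covariances are at least $\lambda$ in absolute value.

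By (E4) and (E5), the prior expectation of $1_F\pi(\partial)$ is at most $12e^{-N\lambda^2/18}$. Change measure and apply Markov's inequality. With planted probability at least $1-\delta/2-o(1)$,
$$
\pi(\partial)\le e^{-N\lambda^2/20}. \tag{2}
$$

*Both structures have mass $e^{-o(N)}$.* Choose $d<u<u'<1-\theta$ and put $m=\lceil N^{u'}\rceil$. Let $A$ be the set of states with $P=P^*$ in which the row partitions $z,z'$ of the two chosen views have a common refinement $z\wedge z'$ with at most $m$ blocks.

In the planted state, the expected number of these blocks is at most
$$
\mathbb E\sum_{k,k'}\min(1,Nw_kw'_{k'})\le N^u\Big(\mathbb E\sum_kw_k^u\Big)^2.
$$
The last expectation is finite, because a size-biased weight has law $\mathrm{Beta}(1-d,\alpha+d)$ and $u>d$. So $\sigma^*\in A$ with probability $1-o(1)$.

By (E5), the prior probability of $\{\sigma^*\in A,\ \pi(A)\le\eta\}$ is at most $\eta$. Taking $\eta=\mathrm{CRP}(P^*)/N$ shows that $\pi(A)\ge e^{-o(N)}$ with planted probability $1-o(1)$.

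Map $A$ into $\{P=P'\}$ by giving the merged view the partition $z\wedge z'$. This map is at most $m^{2m}$-to-one. The multinomial coefficient of $z\wedge z'$ is at most the product of those of $z$ and $z'$. Hence (E1) gives
$$
\mathrm{PY}(z\wedge z')\ge(2N)^{-Cm}\,\mathrm{PY}(z)\,\mathrm{PY}(z').
$$
Using also (E3) and $\mathrm{CRP}(P')\ge\mathrm{CRP}(P^*)/\alpha_0$, we obtain
$$
\pi(P')\ge(2N)^{-CDm}\pi(A)=e^{-o(N)}.
$$

*Conclusion.* Start a full-data sampler from $\pi(\cdot\mid W)$, for any set $W$. Its law is always at most $\pi/\pi(W)$. So it visits $\partial$ within $k$ steps with probability at most
$$
(k+1)\,\pi(\partial)/\pi(W). \tag{3}
$$
By (2), this is $o(1)$ if $\pi(W)\ge e^{-o(N)}$ and $k\le e^{N\lambda^2/40}$.

For (a), let $W$ be whichever of $U,U^c$ has mass at most $1/2$. Both have mass at least $e^{-o(N)}$. From some state of $W$, the sampler stays in $W$ throughout with probability $1-o(1)$.

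For (b), Lemma 9 below shows that after the row moves the law is within $o(1)$ of $\sum_P\mathrm{CRP}(P)\pi(\cdot\mid P)$. Apply (3) with $W=\{P=P'\}$. The sampler then stays in $U$ with probability at least $\mathrm{CRP}(P')-o(1)$. For fixed $D$, Lemma 3(a) and (E5) give $\pi(P^*)\to1$ in probability, so $\pi(U)\to0$. ∎

## Appendix B. Proof of tracking on small subsamples

We state the path argument generally, since it will be used for both features and rows.

Consider a mixture model on $M$ items with a $\mathrm{CRP}(a)$ partition, i.i.d. block parameters and finite-valued observations $x$. A state is either the partition alone or, if the parameter set is finite, the partition with its block parameters. For a state $\tau$ on a subset $S$ of the items, let $p(\tau,x_S)$ be the joint probability of $\sigma_S=\tau$ and the observations in $S$.

For a state $\tau'$ on $S^c$, let $\tau\sqcup\tau'$ be their union with all blocks kept distinct. If $|S|=k$, then
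$$
p(\tau\sqcup\tau',x)=\frac{(a)_k(a)_{M-k}}{(a)_M}\,p(\tau,x_S)\,p(\tau',x_{S^c}). \tag{4}
$$
Two distinct states are *neighbors* if they agree after one item is deleted.

**Lemma 8.** *Suppose the prior probability of more than $m$ blocks is at most $\delta<1$. Suppose that for all $x,S$ and all $\tau,\tau'$ with at most $m$ blocks each,*
$$
p(\sigma_S=\tau,\ \sigma_{S^c}=\tau',\ x)\le e^b\,p(\tau,x_S)\,p(\tau',x_{S^c}). \tag{5}
$$
*Let $K$ be reversible for the posterior $\pi$ and positive semidefinite, with transition probability at least $\kappa$ between neighbors. Let $\nu\le G\pi$ be a probability measure. Both $K$ and $\nu$ may depend on $x$. For $x$ drawn from the model,*
$$
\mathbb E\|\nu K^T-\pi\|\le G\sqrt{A/T+3\delta},
\qquad
A=\frac{(2M)^C4^me^{2b}}{\kappa\delta}.
$$

*Proof.* Given $x$, draw $\sigma,\sigma'$ independently from $\pi$. Order the items uniformly at random, and let $S_k$ be the first $k$. The states
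$$
\omega_k=\sigma'_{S_k}\sqcup\sigma_{S_k^c},\qquad 0\le k\le M,
$$
run from $\sigma$ to $\sigma'$. Consecutive states are equal or neighbors.

Put $Y_S=p(x_S)p(x_{S^c})/p(x)$. For each $S$ we have $\mathbb EY_S\le1$. Call the draw *good* if $\sigma$ and $\sigma'$ have at most $m$ blocks and $Y_{S_k}\le M/\delta$ for all $k$. Averaged over $x$, each of $\sigma,\sigma'$ has the prior law. Thus $\Pr(\text{not good})\le3\delta$.

Summing (5) over $\tau'$ gives
$$
\Pr(\sigma'_S=\tau,\ \sigma'\text{ has at most }m\text{ blocks}\mid x)
\le\frac{e^b\,p(\tau,x_S)\,p(x_{S^c})}{p(x)}.
$$
Multiply by the corresponding bound for $\sigma_{S^c}$ and use (4). This yields
$$
\Pr(S_k=S,\ \omega_k=\omega,\ \text{good}\mid x)
\le\binom Mk^{-1}\frac{(a)_M}{(a)_k(a)_{M-k}}\;e^{2b}\,\frac M\delta\,\pi(\omega).
$$
By (E1), the first two factors have product at most $(2M)^C$. For a given $\omega$ there are at most $4^m$ possible sets $S$, since $S$ is a union of its blocks. Therefore
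$$
\Pr(\omega_k=\omega,\ \text{good}\mid x)\le Q\pi(\omega),\qquad Q=(2M)^C4^me^{2b}/\delta.
$$

Let $\mathcal E$ be the Dirichlet form of $K$. For $0\le h\le G$, Cauchy–Schwarz along the path gives
$$
\mathrm{Var}_\pi h=\tfrac12\mathbb E[(h(\sigma)-h(\sigma'))^2\mid x]
\le\frac{M^2Q}{\kappa}\mathcal E(h,h)+G^2\Pr(\text{not good}\mid x).
$$
Take $h=K^T(d\nu/d\pi)$, the density of $\nu K^T$. The spectrum of $K$ lies in $[0,1]$, so $\mathcal E(h,h)\le G^2/T$. Finally use $\|\nu K^T-\pi\|\le\sqrt{\mathrm{Var}_\pi h}$ and Jensen's inequality. ∎

**Proof of Lemma 2.** Fix $t\le nD$, and apply Lemma 8 with the features as items and the row partitions as parameters. Every row partition has $\mathrm{PY}(z)\ge(2n)^{-Cn}$ and $(n+1)^{-n}\le f_j(z)\le1$. A feature move always draws at least one fresh partition, so we may take $\kappa=(2nD)^{-Cn}$.

To verify (5), note that the likelihood given $\tau,\tau'$ factorizes exactly. Under the prior given $\sigma_S$, the partition of $S^c$ is exchangeable. Each partition therefore has conditional probability at most the reciprocal of its number of distinct relabelings. By (E2), this is at most $(2D)^{Cm}$ times its unconditional probability. The parameters of $\tau'$ have prior probability at least $(2n)^{-Cmn}$. Hence (5) holds with $b=Cmn\log(2nD)$.

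Given any state, the new cell has predictive probability at least $1/(n+1)$. So $\pi_{t-1}$, with the new row seated if necessary, is at most $(n+1)\pi_t$. Lines 6 and 7 preserve this inequality, and we may take $G=n+1$.

Choose $\delta=e^{-3n}$. By (E2) and $n\ge\log2D$, we may take $m=O(n)$. Then $\log A=O(n^3)$. With $T\ge\exp(n^4)$ and $n$ large, Lemma 8 gives $\mathbb Ee_t\le e^{-n}$. ∎

## Appendix C. Proofs of exponential speedup

**Proof of Lemma 3.** For distinct features in one view,
$$
\gamma_{jj'}=\sum_ka_{jk}\mu_{j'k},
\qquad
a_{jk}=w_k\Big(\mu_{jk}-\sum_{k'}w_{k'}\mu_{jk'}\Big).
$$
Put $\rho_j=(\sum_ka_{jk}^2)^{1/2}$. Condition on the weights and on the means of feature $j$. The variables $\gamma_{jj'}$, $j'\ne j$, are then independent and satisfy
$$
\Pr(|\gamma_{jj'}|\le\lambda)\le4\lambda/\rho_j,
\qquad
\Pr(|\gamma_{jj'}|>y\rho_j)\le2e^{-y^2/2}. \tag{6}
$$
The first bound holds because a log-concave density on the line is at most the reciprocal of its standard deviation [17]. The second is Hoeffding's inequality.

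Let $E_n$ be the event that $|\hat\gamma^n_{jj'}-\gamma_{jj'}|\le n^{-1/4}$ for all pairs. By (E4), $\Pr(E_n^c)\le6D^2e^{-\sqrt n/18}$.

*Part (a).* We first bound all $\rho_j$ from below. Write $w_k=Y_k\prod_{i<k}(1-Y_i)$ with independent $Y_i\sim\mathrm{Beta}(1-d,\alpha+id)$.

For $Y\sim\mathrm{Beta}(a,b)$ and $0<u<\min(a,1)$, the inequality $\mathbb EY^{1-u}\le1$ gives $\mathbb EY^{-u}\le1+b/(a-u)$. With $u=\frac12\min(\alpha,1-d)$, it follows that $\mathbb Ew_k^{-u}\le(2k)^C$ if $d>0$, and $\mathbb Ew_k^{-u}\le C^k$ if $d=0$.

Take $m=2+\lceil\log D\rceil$ in the first case and $m=2+\lceil\sqrt{\log D}\rceil$ in the second. In both cases $\mathbb Ew_k^{-u}\le(2\ell)^C$ for $k\le m$. By Markov's inequality, the first $m$ weights of every view exceed $(\epsilon/2V\ell)^C$, except with probability $\epsilon/5$.

The range of $\mu_{j1},\dots,\mu_{jm}$ is below $2\eta$ with probability at most $m\eta^{m-1}$. Choose
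$$
\eta=(\epsilon/5Dm)^{1/(m-1)}\ge(\epsilon/2\ell)^C.
$$
Outside a further event of probability $\epsilon/5$, every feature then has $\rho_j\ge\rho:=(\epsilon/2V\ell)^C$.

Put $L=\lceil\log_2(5D/\epsilon)\rceil$ and $\lambda=\rho\epsilon/(20VL^2)$. Link two features if $|\gamma_{jj'}|\ge\lambda$. Call the first $L$ features of each view its *anchors*, taking all of them if there are fewer.

By (6), any two anchors of a view are linked, except with total probability $\epsilon/5$. Every other feature is linked to some anchor, except with total probability $D2^{-L}\le\epsilon/5$. So each view is connected.

For $C$ large in the definition of $n_0$, we have $n_0\ge(2/\lambda)^8$ and $\sum_{n\ge n_0}\Pr(E_n^c)\le\epsilon/5$. On $E_n$, every link is an edge of the graph defining $\hat P_n$, and empirical covariances across views are at most $n^{-1/4}$. This proves (a).

*Part (b).* Condition on $P^*$. Assume $E_n$, and assume $|\gamma_{jj'}|\le n^{1/16}\rho_j$ for all pairs. By (6), these assumptions fail with probability at most $CD^2\exp(-cn^{1/8})$. On $E_n$, the partition $\hat P_n$ refines $P^*$.

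Suppose $F_n$ holds and a view $B$ contains at least two blocks of $\hat P_n$. Then $|B|\ge2s$. Choose $j$ in the smallest of these blocks. It has a graph neighbor $j'$ with $|\gamma_{jj'}|\ge n^{-1/8}/2$, so $\rho_j\ge n^{-3/16}/2$. Moreover, at least $|B|/2$ features $j'\in B$ satisfy $|\gamma_{jj'}|\le2n^{-1/4}$.

For a fixed $j$ with $\rho_j\ge n^{-3/16}/2$, these last events are conditionally independent. By (6), each has probability at most $16n^{-1/16}\le1/16$. At least $|B|/2$ of them occur with probability at most $2^{|B|}16^{-|B|/2}\le4^{-s}$. A union bound over $j$ contributes $D4^{-s}$.

It remains to recover the rows when $\hat P_n=P^*$. Given a view's row partition, the products $x_{ij}x_{i'j}$ are independent over its features. Their mean is $1/3$ if the rows share a cluster and $0$ otherwise. By Hoeffding's inequality, for a view with at least $s$ features,
$$
\Pr(\text{the estimated row partition is wrong})\le N^2e^{-s/72}. \tag{7}
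$$
Summing over the views proves (b). ∎

**Proof of Theorem 4.** After the shuffle, the generating partition is a uniform relabeling of $P^*$. By (E2), the law of the shuffled table is at most $\Gamma=(2D)^{CV}$ times the prior law. Let $s$ be the size of the smallest view.

By Lemma 2, the first $n_0D$ terms of (1) have total expectation at most $\Gamma n_0De^{-n_0}\le\epsilon/4$. By Lemma 3(a), all events $F_n$ with $n_0\le n\le N$ hold, except with probability $\epsilon/4$.

Consider a stage $t$ in row $n+1$, where $n\ge n_0$. Let $A_n$ be the set of states whose restriction to the first $n$ rows is $\hat\sigma_n$. Given $A_n$, the only undetermined variables are the clusters of row $n+1$, and these are independent across views. The new cell affects only one of them, which line 6 resamples exactly.

Thus lines 3 to 6 take $\pi_{t-1}(\cdot\mid A_n)$ to $\pi_t(\cdot\mid A_n)$. The remaining moves preserve $\pi_t$, so
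$$
e_t\le\pi_{t-1}(A_n^c)+\pi_t(A_n^c). \tag{8}
$$
By (E5), Lemma 3(b) and the change of measure, $\mathbb E[1_{F_n}e_t]\le2\Gamma\delta_n$. Hence
$$
\mathrm{err}\le\frac\epsilon2+2\Gamma D\sum_{n=n_0}^N\delta_n\le\epsilon.
$$
The last inequality holds because $n_0^{1/8}\ge C\log(\Gamma D/\epsilon)$ and $s\ge C\log(\Gamma ND/\epsilon)$.

The same lemmas at $n=N$ give $\mathbb E\,\pi(P\ne P^*)\le\epsilon/4+\Gamma\delta_N\le\epsilon$, which proves recovery of $P^*$. For the number of moves, take all $R_t=0$ and stop feature moves after row $n_0$. ∎

**Proof of Theorem 5.** The expected number of views is at most $C\ell$. Markov's inequality and Lemma 3(a), with a larger constant in $n_0$, give $\Pr(\hat P_{n_0}\ne P^*)\le\epsilon/8$.

Put $t_0=n_0D$. By Lemma 2, the expected distance from $\pi_{t_0}$ after stage $t_0$ is at most $\epsilon/4$. By (E5), a draw from $\pi_{t_0}$ has $P\ne\hat P_{n_0}$ with probability at most $\epsilon/8$. This proves (a).

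For (b), start from $\pi_{t_0}$ at a cost of $\epsilon/4$. The marginals of $P$ under $\pi_{t_0}$ and $\pi$ are within expected distance $\epsilon/4$, since both concentrate on $\hat P_{n_0}$. It remains to bound the error conditional on $P$, averaged over $P\sim\pi$ and over the table. This is the error of annealing in the model with $P^*$ known.

In that model the views are independent, and each cell affects one view. By (1), it suffices to bound each stage's expected error by $\epsilon/(2ND)$. Put $s=\lceil C\log(ND/\epsilon)\rceil$.

If the affected view has at least $s$ features, apply (7) and the argument for (8) to that view. The expected error is at most $2N^2e^{-s/72}$.

Otherwise apply Lemma 8 to that view, with its $n$ seated rows as items. Their prior is a CRP because $d=0$. As in the proof of Lemma 2, the joint prior probability of $\tau,\tau'$ is at most $(2n)^{Cm}$ times the product of their probabilities. The partition $\tau\sqcup\tau'$ refines every partition with these restrictions. So (E3) gives (5) with $b=Cms\log2n$.

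We may take $\kappa=D^{-1}(2n)^{-Cs}$, $G=n+1$, $\delta=(\epsilon/ND)^C$ and $m=O(\log(ND/\epsilon))$. Then $\log A=O(\log^3(ND/\epsilon))$, and the stated number of row moves suffices. ∎

## Appendix D. Proofs for few features

**Proof of Lemma 6.** Let $\bar\pi_t$ and $\bar\nu_t$ be the marginals of $S$. After the redraw, the sampler and $\pi_t$ have the same conditional law given $S$. Data processing therefore gives
$$
\mathrm{KL}(\bar\pi_t\|\bar\nu_t)\le\mathrm{KL}(\pi_t\|\nu_t)\le\mathrm{KL}(\bar\pi_t\|\bar\nu_{t-1}). \tag{9}
$$
Let $S^*$ be the generating value, and put $\Lambda_t=\mathbb E[-\log\bar\nu_t(S^*)]$. Given the data at stage $t$, the law of $S^*$ is $\bar\pi_t$, and both $\bar\nu_t$ and $\bar\nu_{t-1}$ are determined.

Add the entropy of $\bar\pi_t$ to (9) and take expectations. This gives $\Lambda_t\le\Lambda_{t-1}$ and $\mathbb E\,\mathrm{KL}(\pi_t\|\nu_t)\le\Lambda_{t-1}$. Finally, $\Lambda_{t_0}$ is the stated conditional entropy. ∎

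The following auxiliary bound lets row moves perform the redraw.

**Lemma 9.** *Take any table, any stage $t$ in row $n$, and any starting state with feature partition $P$. After at least $(2n)^{C_D}\log(2/\eta)$ row moves, the law is within $\eta\in(0,1)$ of $\pi_t(\cdot\mid P)$.*

*Proof.* Consider one view, and first suppose its $n$ rows are complete. Let $z^\circ$ group together identical rows. It has at most $2^D$ blocks. Draw $z$ from the posterior, order the rows uniformly, and follow the path $\omega_k=z^\circ_{S_k}\sqcup z_{S_k^c}$.

Fix a set $S$ of $k$ rows, of which $k_y$ have pattern $y$, and fix a partition $\tau$ of $S^c$. Under the model, the rows in $S$ are exchangeable given $\tau$ and $x_{S^c}$. Hence
$$
p(z_{S^c}=\tau,\ x)\le p(\tau,x_{S^c})\frac{\prod_yk_y!}{k!}.
$$
A block of $k_y$ identical rows has likelihood at least $(k_y+1)^{-D}$. With (E1), this gives
$$
p(z_S^\circ\sqcup\tau,\ x)\ge(2n)^{-C_D}\,p(\tau,x_{S^c})\frac{(n-k)!\prod_yk_y!}{n!}. \tag{10}
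$$
Now $\Pr(S_k=S)=\binom nk^{-1}$, and a given $\omega$ is compatible with at most $(n+1)^{2^D}$ sets $S$. So the law of $\omega_k$ is at most $(2n)^{C_D}$ times the posterior.

If the last row is incomplete, fill it arbitrarily to define the paths. This changes all weights by at most a factor $(n+1)^D$, so the same bound holds.

A row move has probability at least $(2n)^{-C_D}$ between neighbors. Cauchy–Schwarz along the paths gives
$$
\mathrm{Var}\,h\le\mathbb E(h(z)-h(z^\circ))^2\le(2n)^{C_D}\mathcal E(h,h).
$$
The views are independent given $P$, so the joint row chain also has spectral gap at least $(2n)^{-C_D}$. It is positive semidefinite, and every state has probability at least $(2n)^{-C_Dn}$. The usual spectral bound on mixing time finishes the proof. ∎

**Proof of Theorem 7.** By Lemma 9, we may replace line 7 by an exact draw from $\pi_t(\cdot\mid P)$. The total cost is at most $\epsilon/2$ in (a), and $o(1)$ in (b).

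*Part (a).* The planted law is at most a constant times the prior law, so we work under the prior. Let $n$ be the number of rows on which the schedule dwells. By Lemma 2, we may start from $\pi_{nD}$ at a cost of $nDe^{-n}$.

Lemma 3(a) gives $\Pr(\hat P_n\ne P^*)\le C_Dn^{-c}$. By Fano's inequality, the conditional entropy of $P$ given $n$ rows is also at most $C_Dn^{-c}$. Lemma 6 and Pinsker's inequality bound the remaining error by an expression of the same form. This is small enough when $n\ge(2/\epsilon)^{C_D}$.

*Part (b).* Fix any order of the features, and regard the table as the start of an infinite one. Let $P'$ be the single view. The set $\partial$ from Appendix A now consists of all states with $P\notin\{P^*,P'\}$. In what follows, stage $t$ lies in row $n$.

For complete rows with pattern counts $n_y$, exchangeability gives $p(x)\le\prod_yn_y!/n!$. Combine this with (10) for $S$ equal to all rows, filling an incomplete row as before. We obtain
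$$
\pi_t(P')\ge(2n)^{-C}. \tag{11}
$$

Lemma 3(a) and martingale convergence give $\pi_t(P^*)\to1$ almost surely. By the argument for (2) and the Borel–Cantelli lemma, there are constants $n_1,c$ such that, with probability at least $1/2$,
$$
\pi_t(P^*)\ge\tfrac12\quad\text{and}\quad\pi_t(\partial)\le e^{-cn}\qquad\text{for all }n\ge n_1.
$$
Work on this event. Put
$$
\eta_t=\frac{\pi_t(\partial)}{\min(\pi_t(P^*),\pi_t(P'))}\le(2n)^Ce^{-cn}.
$$
Enlarge $n_1$ so that $\sum_{t\ge t_1}\eta_t\le1/8$, where $t_1=4n_1$.

At stage $t_1$ there are finitely many possible tables, and the feature chain is irreducible and aperiodic for each. So for $T$ large the sampler's law satisfies $\nu_{t_1}\ge\frac34\pi_{t_1}$. In each later stage, mass at most $\eta_t$ starts outside $\partial$ and ends inside it. Hence $\nu_t(\partial)\le1/2$ for all $t\ge t_1$.

Write $a_t=\nu_t(P')$. We claim that
$$
a_t\ge(1-\eta_t)\min\big(a_{t-1},\ \pi_t(P')/4\big). \tag{12}
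$$
If $a_{t-1}\ge1/4$, positive semidefiniteness of the feature kernel gives $a_t\ge a_{t-1}\pi_t(P')$, which suffices.

Otherwise $\nu_{t-1}(P^*)\ge1/4$. Before the feature moves, the law is then at least $r\pi_t$ outside $\partial$, where $r=\min(a_{t-1}/\pi_t(P'),1/4)$. Invariance gives $a_t\ge r(\pi_t(P')-\pi_t(\partial))$, which proves (12).

By (11) and (12), $a_t\ge(\log T)^{-C}$ at the end of row $n_2=\lceil C'\log T\rceil$. Leaving $P'$ requires a visit to $\partial$, so in stage $t$ it has conditional probability at most $T\eta_t$. For $C'$ large, these probabilities sum to at most $1/2$ after row $n_2$.

The output therefore has structure $P'$ with probability at least $(\log T)^{-C}$, for all large $N$. Since $\mathbb E\,\pi(P')\to0$, the claim follows. ∎
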